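# THE EVALUATION COMPLEXITY OF STRONGLY CONVEX GENERALIZED SEMI-INFINITE MIN-MAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of function evaluations needed to locate, within a small distance $\delta$, the minimizer of $F(\psi^1(x),\dots,\psi^m(x))$, $x\in\Re^n$, where each $\psi^j$ is a maximum over a $d$-dimensional cube. The outer function $F$ is known, smooth, convex, and increasing. The functions under the maxima are smooth and strongly convex in $x$ and have smoothness $s$ in the index. The minimizer lies in the unit ball, and all regularity constants are fixed. With $\gamma=d/s$, the deterministic complexity has order $m\delta^{-2\gamma}$. For $\gamma>2$ the randomized complexity has order
$$m\delta^{-\gamma}+\min\{m,n,\delta^{-2}\}\,\delta^{-2\gamma},$$
uniformly in $m$ and $n$. We also find its exact order for $\gamma<2$, and its order up to a squared logarithm for $\gamma=2$. The first term is absent for separable $F$. We show that it is necessary in general by constructing an outer function from an error-correcting code. The upper bounds, which count evaluations and not arithmetic, are attained in $O(\log\log(1/\delta))$ second-order iterations.

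**Key words.** generalized min-max problems, semi-infinite optimization, lower bounds, discretization, multilevel Monte Carlo

**AMS subject classifications.** 90C34, 90C47, 90C60, 65C05

## 1. Introduction.

A generalized semi-infinite min-max problem combines several max functions through a smooth outer function:

$$\mathbf P\qquad \min_{x\in\Re^n}f^0(x),\qquad f^0(x)=F(\psi(x)),\tag{1.1}$$

where $F:\Re^m\to\Re$ and

$$\psi^j(x)=\max_{y\in Y}\phi^j(x,y),\qquad j\in\mathbf m,\qquad Y=[0,1]^d.\tag{1.2}$$

Here superscripts index components, and $\mathbf m:=\{1,\dots,m\}$. Problems with large $m$ arise, for example, in adversarially robust estimation, where each observation contributes one max function [9].

Polak, Qi, and Sun [15] solve $\mathbf P$ by applying a second-order method to successively finer discretizations, following the rate-preserving schemes of [13, 14]. Their Algorithm 5.4 has Q-order at least $3/2$. It refines all $m$ max functions to a common mesh size, and its iterations become expensive. For instance, let $F(z)=\sum_jz^j$ and $\phi^j(x,y)=\frac12\|x\|^2$, and start at distance $2\delta$ from the solution. For fixed $m$ and fixed algorithm parameters, the test (5.16) of [15] forces a mesh size $O(\delta^6)$, and hence at least of order $\delta^{-6d}$ points for each max function. We will determine how far the total number of evaluations can be reduced, by any method.

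Fix positive integers $d,s$ and constants $0<c\le1$, $C\ge4$, and put $\gamma=d/s$. Let $X$ be the closed Euclidean unit ball of $\Re^n$. Matrices carry the spectral norm. For a map $u$ on $Y$, let $\|u\|_s$ be the least number that bounds its partial derivatives of orders $0,\dots,s-1$ and the Lipschitz constants of those of order $s-1$.

*Assumption* 1.1.

(a) $F$ has a $C$-Lipschitz Hessian, and $c\le\partial F/\partial z^j\le C$ and $0\preceq\nabla^2F\preceq CI$ on $\Re^m$.

(b) Each $\phi^j$ is continuous, each $\phi^j(\cdot,y)$ has a $C$-Lipschitz Hessian, and $cI\preceq\nabla_x^2\phi^j\preceq CI$.

(c) For $x\in X$, the norms $\|\phi^j(x,\cdot)\|_s$, $\|\nabla_x\phi^j(x,\cdot)\|_s$, and $\|\nabla^2_x\phi^j(x,\cdot)\|_s$ are at most $C$.

(d) The minimizer $\hat x$ of $f^0$ belongs to $X$.

For $s=1$, this is the setting of [15] with cubes as index sets and with uniform bounds on the data.

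A method knows $F$ and learns about the $\phi^j$ through *evaluations*. An evaluation returns $\phi^j$, $\nabla_x\phi^j$, and $\nabla_x^2\phi^j$ for one triple $(j,x,y)$, which may be chosen adaptively. Other operations are not counted. Let $Q_{\rm det}$ be the least worst-case number of evaluations with which a deterministic method finds a point within $\delta$ of $\hat x$ on every problem satisfying Assumption 1.1. Define $Q_{\rm ran}$ likewise for randomized methods that succeed with probability at least $2/3$ on every such problem. Let $Q_{\rm sep}$ be the randomized complexity when $F$ is also *separable*, i.e., $F(z)=\sum_jF_j(z^j)$.

For $0<\delta\le1$, put

$$M=\min\{m,\lfloor\delta^{-2}\rfloor\},\qquad k=\min\{n,M\},\tag{1.3}$$

$$V(\delta)=\begin{cases}k^{\gamma/2}M^{1-\gamma/2}\,\delta^{-2\gamma},&\gamma<2,\\ k\,\delta^{-2\gamma},&\gamma\ge2,\end{cases}\qquad \Lambda(\delta)=\begin{cases}1,&\gamma\ne2,\\ \log_2^2(2M/k),&\gamma=2.\end{cases}\tag{1.4}$$

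Throughout, $K$ and the constants implicit in $\lesssim$, $\gtrsim$, $\asymp$ depend only on $c,C,d,s$, and $K$ may change from line to line. The same dependence applies to the threshold $\delta_0>0$. We will prove that, for all $m,n\ge1$ and $0<\delta\le\delta_0$,

$$Q_{\rm det}\asymp m\delta^{-2\gamma},\tag{1.5}$$

$$m\delta^{-\gamma}+V(\delta)\ \lesssim\ Q_{\rm ran}\ \lesssim\ m\delta^{-\gamma}+\Lambda(\delta)V(\delta),\tag{1.6}$$

$$V(\delta)\ \lesssim\ Q_{\rm sep}\ \lesssim\ \Lambda(\delta)V(\delta).\tag{1.7}$$

Unless $d=2s$, all of these bounds match up to constants.

To interpret them, take $s=1$ and $d\ge3$. A deterministic method must pay for a mesh of size $\delta^2$ on every max function. A randomized method must pay for a mesh of size $\delta$ on every max function, but for a mesh of size $\delta^2$ on only $\min\{m,n,\delta^{-2}\}$ of them. Thus, for fixed $n$, a problem with $\delta^{-d}$ max functions has the same order of complexity as a problem with one. For separable $F$, this is true for any number of max functions.

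The closest earlier work is that of Royset and Pee [17], who find the best rates, in terms of a computing budget, of several families of discretization algorithms for a single max function. Still [18] bounds the effect of the mesh size on the minimizer. It is classical that maximizing one function of smoothness $s$ to accuracy $\varepsilon$ takes of order $\varepsilon^{-\gamma}$ evaluations, with or without randomization [10, 12]. We use the hidden bumps of that theory, and for $m=1$ our bounds are what it suggests. The new features are the joint dependence on $m$, $n$, and $\delta$, and the role of $F$.

Our upper bound uses the multilevel Monte Carlo idea of Heinrich [6] and Giles [4], with randomly selected corrections as in [16]. A change of regime like the one at $\gamma=2$ is familiar from that literature. Multilevel gradient methods [7] require gradient differences between levels to have small variance. This can fail here, because a nearly maximizing index may give a very inaccurate gradient; see also [9]. We therefore estimate values only.

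Section 2 contains the lower bounds for sums of max functions, and section 3 the additional lower bound for nonseparable $F$. In section 4 we solve a second-order model problem by multilevel approximations. Section 5 gives the complete algorithm and the proof of (1.5)–(1.7). Section 6 lists what remains open.

## 2. Lower bounds for sums of max functions.

Fix a $C^\infty$ function $g:Y\to[-1,1]$ with $g(y)=-1$ for $y^1\le1/3$ and $g(y)=1$ for $y^1\ge2/3$.

LEMMA 2.1. *There is an $h_0>0$, depending only on $d,s$, with the following property. For $0<h\le h_0$ there are an integer $N\gtrsim h^{-\gamma}$ and $C^\infty$ functions $\omega_{\nu,\sigma}:Y\to[0,1]$, $\nu\in\mathbf N$, $\sigma=\pm1$, with disjoint supports, such that $\max\omega_{\nu,\sigma}=1$, $\|h\omega_{\nu,\sigma}\|_s\le1$, and $g=\sigma$ on the support of $\omega_{\nu,\sigma}$.*

*Proof.* Take a smooth bump of height one supported in the interior of the unit cube. When rescaled to a cube of side $a\le1$, it has $\|\cdot\|_s$-norm at most $Ka^{-s}$. Choose $a=(Kh)^{1/s}$ and pack such cubes into each of the slabs $y^1\le1/3$ and $y^1\ge2/3$. ∎

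Each $\phi^j$ in our examples will be a known function plus at most one bump. An evaluation *probes* $\nu$ if $y$ lies in the support of $\omega_{\nu,1}$ or $\omega_{\nu,-1}$. Unless it probes the number of the bump that is present, it sees only the known function. For this reason, all our lower bounds remain valid if an evaluation returns the derivatives of all orders in both $x$ and $y$.

LEMMA 2.2. *Let $\nu_1,\dots,\nu_p$ be independent and uniform on $\mathbf N$, and let $(a^1,\dots,a^p)$ be a vector of labels independent of them. A probe $(t,\nu)$ reports whether $\nu=\nu_t$. If so, it also reports $a^t$, and $t$ is called exposed. A deterministic adaptive procedure that makes at most $2^{-14}pN$ probes exposes at most $p/64$ indices in expectation.*

*Proof.* Let $r=\lfloor N/128\rfloor$. Fix $t$, the labels, and all $\nu_{t'}$ with $t'\ne t$. Until $t$ is exposed, the run coincides with the one in which every probe of $t$ fails. Hence $t$ is exposed within its first $r$ probes with probability at most $r/N\le1/128$. At most $2^{-14}pN/(r+1)\le p/128$ indices receive more than $r$ probes. ∎

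In the rest of this section $F(z)=\sum_jz^j$. We use functions of the form

$$\phi(x,y)=\tfrac12\|x\|^2-b\,g(y)\,x^i+h\,\omega_{\nu,\sigma}(y),\qquad 0<b\le1/\|g\|_s.\tag{2.1}$$

They satisfy Assumption 1.1(b), (c), and

$$\max_{y\in Y}\phi(x,y)=\tfrac12\|x\|^2+\max\{h-b\sigma x^i,\ b\sigma x^i\}.\tag{2.2}$$

The first entry attains the last maximum when $|x^i|\le h/(2b)$. In each example, $f^0/m$ is the sum of $\frac12\|x\|^2$ and a $b$-Lipschitz convex function. Therefore $\|\hat x\|\le b\le1$, and Assumption 1.1(d) holds.

THEOREM 2.3. *For $\delta\le\delta_0$, $Q_{\rm det}\gtrsim m\delta^{-2\gamma}$.*

*Proof.* Let $b=4\delta$ and $h=2b^2$. Run the method on the problem with $\phi^j=\frac12\|x\|^2-bg(y)x^1$ for all $j$, and suppose that it makes fewer than $mN/4$ evaluations. Then a fraction $\pi>3/4$ of the indices $j$ have an unprobed number $\nu_j$. Add $h\omega_{\nu_j,\sigma}$ to each of these functions, with a common sign $\sigma$. The run does not change.

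By (2.2), the new cost satisfies
$$f^0(x)/m=\tfrac12\|x\|^2+\pi(h-b\sigma x^1)+(1-\pi)b|x^1|\qquad\text{for }|x^1|\le b,$$
and its minimizer has $\hat x^1=\sigma(2\pi-1)b$. The minimizers for the two signs are more than $4\delta$ apart, so the method fails on one of the two problems. Finally, $N\gtrsim\delta^{-2\gamma}$. ∎

THEOREM 2.4. *For $\delta\le\delta_0$, $Q_{\rm ran}\ge Q_{\rm sep}\gtrsim V(\delta)$.*

*Proof.* Repeat a given method a sufficiently large absolute number of times, and select an output that is within $2\delta$ of more than half of the outputs, if there is one. This gives error at most $3\delta$ with probability at least $0.999$. It suffices to bound from below the number $T$ of evaluations of the repeated method.

Let $M_0=\min\{m,\lfloor(100\|g\|_s\delta)^{-2}\rfloor\}$ and $k_0=\min\{n,M_0\}$. For small $\delta_0$ we have $M_0\asymp M$ and $k_0\asymp k$. Put $q=\lfloor M_0/k_0\rfloor$ if $\gamma<2$, and $q=1$ otherwise. Define
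$$\ell=\Big\lfloor\frac m{k_0q}\Big\rfloor,\qquad \pi=\frac{\ell k_0q}m\in[\tfrac12,1],\qquad\rho=\frac{50\delta}{\sqrt{k_0}},\qquad b=\frac{\rho k_0\sqrt q}\pi,\qquad h=2b\rho.$$
Then $b\le100\delta\sqrt{k_0q}\le1/\|g\|_s$, $h\le100\delta\le h_0$, and $h\le10^4\delta^2\sqrt q$.

For each pair $(i,t)$ with $1\le i\le k_0$ and $1\le t\le q$, draw $\nu_{it}\in\mathbf N$ and $\sigma_{it}\in\{-1,1\}$ uniformly and independently. Let $\ell$ of the functions $\phi^j$ equal (2.1) with coordinate $i$ and bump $\omega_{\nu_{it},\sigma_{it}}$. Let all the remaining functions equal $\frac12\|x\|^2$. Put
$$Z^i=q^{-1/2}\sum_t\sigma_{it}.$$
The function $f^0/m$ is a sum of convex functions of the individual coordinates. By (2.2), for $i\le k_0$ its $i$th term equals $\frac12(x^i)^2-\rho Z^ix^i$ plus a constant on $[-\rho,\rho]$. Writing $[\cdot]$ for projection onto $[-1,1]$, we obtain

$$u^i:=[\hat x^i/\rho]=[Z^i],\qquad i\le k_0.\tag{2.3}$$

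We have $z[z]\ge z^2-z^4/4$ for real $z$. Also, $\mathbb E(Z^i)^2=1$ and $\mathbb E(Z^i)^4\le3$. Hence

$$\mathbb E\langle u,Z\rangle\ge k_0/4.\tag{2.4}$$

Fix the random numbers of the method so that it fails with probability at most $0.001$ on this random problem. Let $x$ be its output, and let $\tilde u^i=[x^i/\rho]$ for $i\le k_0$. Then

$$\mathbb E\|u-\tilde u\|^2\le9\delta^2/\rho^2+0.004\,k_0<k_0/64.\tag{2.5}$$

Suppose that $T\le2^{-14}k_0qN$. Each evaluation can be simulated by at most one probe in the sense of Lemma 2.2, with the signs as labels. Write $Z=Z'+Z''$, where $Z'$ collects the exposed signs and $Z''$ the others.

Changing an unexposed sign does not change the record of the probes. Given that record, the unexposed signs are therefore independent and uniform. It follows that $\mathbb E\langle\tilde u,Z''\rangle=\mathbb E\langle Z',Z''\rangle=0$, and that $q\,\mathbb E\|Z''\|^2$ is the expected number of unexposed pairs. Since $\mathbb E\|Z\|^2=k_0$, Lemma 2.2 gives $\mathbb E\|Z'\|^2\le k_0/64$. By (2.5) and the Cauchy–Schwarz inequality,
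$$\mathbb E\langle u,Z\rangle=\mathbb E\langle u-\tilde u,Z''\rangle+\mathbb E\langle u,Z'\rangle<k_0/8+k_0/8,$$
which contradicts (2.4). Thus $T\gtrsim k_0q(\delta^2\sqrt q)^{-\gamma}\gtrsim V(\delta)$. ∎

## 3. A lower bound for nonseparable outer functions.

The bound in Theorem 2.4 stops growing with $m$ once $m\ge\delta^{-2}$. We will now construct an $F$ for which a fixed fraction of all the max functions must be resolved to accuracy of order $\delta$, however large $m$ is.

We need a code whose distance and dual distance are both large. Such codes are a standard source of query lower bounds in property testing [1]. We include the usual Gilbert–Varshamov argument.

LEMMA 3.1. *For $p\ge100$ there are disjoint nonempty sets $A_0,A_1\subset\{0,1\}^p$ such that*

(i) *distinct words of $A_0\cup A_1$ differ in more than $p/10$ places;*

(ii) *under the uniform distribution on either set, any $p/10$ or fewer coordinates are independent uniform bits.*

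*Proof.* Let $r=\lfloor p/2\rfloor$, and draw $v_0,\dots,v_r$ independently and uniformly from $\mathbb F_2^p$. There are at most $2^{0.47p}$ words of weight at most $p/10$. The probability that some nontrivial combination of the $v_i$ is such a word is at most $2^{r+1-0.53p}$. The probability that some such nonzero word is orthogonal to $v_1,\dots,v_r$ is at most $2^{0.47p-r}$. The sum is less than one, so we can avoid both events.

Take $A_0=\operatorname{span}\{v_1,\dots,v_r\}$ and $A_1=v_0+A_0$. Avoiding the first event gives disjointness and (i). Avoiding the second makes the projection of $A_0$ onto any $p/10$ or fewer coordinates surjective, which gives (ii). ∎

Let $m\ge200$ and $p=\lfloor m/2\rfloor$. For $a\in\{0,1\}^p$, define the vectors
$$z_a=h\,(a,a),\qquad e=(1,\dots,1,-1,\dots,-1),$$
where $e$ has $p$ entries of each sign. If $m$ is odd, append a zero to both.

LEMMA 3.2. *There is an absolute constant $\kappa>0$ such that, for $m^{-1/2}\le h\le1$, some $F$ satisfying Assumption 1.1(a) has*

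$$\langle\nabla F(z_a),e\rangle=0\quad(a\in A_0),\qquad\langle\nabla F(z_a),e\rangle\ge\kappa mh\quad(a\in A_1).\tag{3.1}$$

*Proof.* All constants in this proof are absolute. Let $\Theta(z)=(\tanh z^j)_{j\in\mathbf m}$, $v_a=\Theta(z_a)$, and
$$R=\tfrac18\sqrt m\tanh h\ \ge\ \tfrac1{16}\sqrt m\,h\ \ge\ \tfrac1{16}.$$
By Lemma 3.1(i) and $p\ge m/3$, the points $v_a$, $a\in A_0\cup A_1$, are more than $\sqrt{m/15}\,\tanh h>2R$ apart.

Choose a smooth function $\chi:\Re\to[0,1]$ that equals one near zero and vanishes on $[1,\infty)$. Put
$$B(v)=\frac{\langle e,v\rangle}{\|e\|}\chi(\|v\|^2),\qquad P(v)=R^2\sum_{a\in A_1}B\Big(\frac{v-v_a}R\Big).$$
The summands have disjoint supports, and the first three derivatives of $B$ are bounded in operator norm independently of $m$. Hence $\|D^2P\|\le K$ and $\|D^3P\|\le K/R\le16K$. On the support of the summand with index $a$, differentiation gives
$$|\partial_jP(v)|\le R/\|e\|+K|v^j-v_a^j|.$$
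Thus every partial derivative $\partial_jP$ is bounded by an absolute constant on $[-1,1]^m$.

For a small absolute constant $\varepsilon>0$, define

$$F(z)=\sum_{j\in\mathbf m}(2z^j+\ln\cosh z^j)+\varepsilon P(\Theta(z)).\tag{3.2}$$

Write $v=\Theta(z)$ and $H=\operatorname{diag}(1-(v^j)^2)$. Then
$$\partial_jF(z)=2+v^j+\varepsilon\,\partial_jP(v)\,(1-(v^j)^2),$$
$$\nabla^2F(z)=H+\varepsilon\big(H\nabla^2P(v)H-2\operatorname{diag}(v^j\partial_jP(v))H\big).$$
We have $1-(v^j)^2\le2(1-|v^j|)$ and $0\preceq H^2\preceq H\preceq I$. For small $\varepsilon$, it follows that $1\le\partial_jF\le3$ and $0\preceq\nabla^2F\preceq2I$.

The third derivative of $P\circ\Theta$ in a direction $w$ is
$$D^3P[Hw,Hw,Hw]+3D^2P\big[Hw,D^2\Theta[w,w]\big]+\sum_j\partial_jP\cdot\tanh'''(z^j)(w^j)^3.$$
Each of the three terms is at most $K\|w\|^3$ in absolute value. Since $|\tanh''|\le1$, the Hessian of $F$ is $2$-Lipschitz for small $\varepsilon$. This proves Assumption 1.1(a).

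The separable part of (3.2) contributes nothing to (3.1), because the two halves of $z_a$ are equal. If $a\in A_0$, then $P$ vanishes near $v_a$. If $a\in A_1$, then $\nabla P(v_a)=Re/\|e\|$, and so
$$\langle\nabla F(z_a),e\rangle\ge\varepsilon R\|e\|(1-\tanh^21)\ge\kappa mh.\qquad∎$$

THEOREM 3.3. *For $\delta\le\delta_0$, $Q_{\rm ran}\gtrsim m\delta^{-\gamma}$.*

*Proof.* Since $k\ge1$ and $M\le\delta^{-2}$, (1.4) implies $V(\delta)\ge M\delta^{-\gamma}$. Theorem 2.4 therefore covers the case $m\le\delta^{-2}$.

Suppose that $m>\delta^{-2}$, and put $h=\max\{1,33/\kappa\}\delta$. For small $\delta_0$, Lemmas 2.1 and 3.2 apply. Take $F$ from Lemma 3.2. Draw a fair bit $\theta$, a uniform word $a\in A_\theta$, and, independently, uniform numbers $\nu_1,\dots,\nu_p\in\mathbf N$. For $j\in\mathbf p$, let
$$\phi^j=\tfrac12\|x\|^2+x^1+a^jh\,\omega_{\nu_j,1}(y),\qquad\phi^{p+j}=\tfrac12\|x\|^2-x^1+a^jh\,\omega_{\nu_j,1}(y).$$
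If $m$ is odd, let $\phi^m=\frac12\|x\|^2$. Then
$$\psi^j(x)=\tfrac12\|x\|^2+e^jx^1+z_a^j,\qquad j\in\mathbf m,$$
so $f^0$ is smooth. The equation $\nabla f^0(\hat x)=0$ shows that $\hat x^1$ is a weighted average of the numbers $-e^j$ and that the other coordinates of $\hat x$ vanish. Hence Assumption 1.1 holds.

On $X$ the Jacobian of $\psi$ has squared norm at most $4m$. The bounds on $F$ obtained in the proof of Lemma 3.2 then give $\|\nabla^2f^0\|\le3m+8m$ on $X$. Moreover, $\|\nabla f^0(0)\|=|\langle\nabla F(z_a),e\rangle|$. By (3.1), $\hat x=0$ if $\theta=0$, whereas $\|\hat x\|\ge\kappa h/11\ge3\delta$ if $\theta=1$. A successful method therefore yields a guess of $\theta$ that is correct with probability at least $2/3$. Fix its random numbers so that this remains true.

Suppose that it makes at most $2^{-14}pN$ evaluations. Apply Lemma 2.2 with the bits $a^j$ as labels. By Markov's inequality, more than $p/10$ bits are exposed with probability at most $10/64$.

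For fixed $\nu_1,\dots,\nu_p$, the method is a decision tree that reads the exposed bits of $a$. By Lemma 3.1(ii), a leaf reached after reading at most $p/10$ bits has the same probability under both values of $\theta$. The guess is consequently correct with probability at most
$$\tfrac12+\tfrac12\cdot\tfrac{10}{64}<\tfrac23.$$
This contradiction shows that $Q_{\rm ran}\gtrsim pN\gtrsim m\delta^{-\gamma}$. ∎

## 4. Multilevel approximations.

We turn to the upper bounds. Assumption 1.1 is in force throughout this section.

### 4.1. The model problem.

Fix $\bar x\in X$. Let $\hat\phi^j(\cdot,y)$ be the second-order Taylor polynomial of $\phi^j(\cdot,y)$ at $\bar x$, plus $\frac C6\|\cdot-\bar x\|^3$. Define

$$\hat\psi^j(x)=\max_{y\in Y}\hat\phi^j(x,y),\qquad\hat f(x)=F(\hat\psi(x)),\qquad\bar x_+=\arg\min_{x\in X}\hat f(x).\tag{4.1}$$

These are the inner models of [15], with the cubic regularization of [11, 3]. One evaluation at $(j,\bar x,y)$ determines the whole function $\hat\phi^j(\cdot,y)$. With $G=7C$, we have
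$$\|\nabla_x\hat\phi^j(x,y)\|\le G,\qquad\|\hat\phi^j(x,\cdot)\|_s\le G\qquad(x\in X).$$
Each $\psi^j$ and $\hat\psi^j$ is $c$-strongly convex. Put $\mu=c^2$. Since $F$ is convex with partial derivatives at least $c$, both $f^0$ and $\hat f$ are $m\mu$-strongly convex.

LEMMA 4.1. *For $0<\Delta\le2$ and each $j$, evaluations at $\bar x$ on a fixed set of at most $K\Delta^{-\gamma}$ points of $Y$ determine a continuous function $\psi^j_\Delta$ with $|\psi^j_\Delta-\hat\psi^j|\le\Delta$ on $X$.*

*Proof.* Divide $Y$ into equal closed cubes of side $a$. On each cube, interpolate $\hat\phi^j(x,\cdot)$ by a tensor product polynomial of degree $s-1$ in each variable, using a scaled copy of a fixed grid of $s^d$ nodes. This operator reproduces Taylor polynomials of degree $s-1$, and its norm does not depend on $a$. The error is therefore at most $Ka^s$. Choose $a\asymp\Delta^{1/s}$ so that the error is at most $\Delta$, and let $\psi^j_\Delta(x)$ be the largest value of the interpolants on their cubes. ∎

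For $s=1$ this is the usual discretization. For larger $s$, the function $\psi^j_\Delta$ need not be convex.

The next lemma extracts an approximate minimizer from a random, possibly nonconvex estimate of a convex function. It needs only pointwise bounds, and so avoids the logarithm that a covering argument would introduce. The proof combines an exponential moment argument of PAC-Bayesian type [2] with the volume scaling that underlies simulated annealing for convex problems [8].

LEMMA 4.2. *Let $f$ be convex and continuous on $X$, and let $\beta,\varepsilon>0$. Let $\tilde f$ be a random element of a finite set of continuous functions on $X$. Suppose that, for all $x\in X$,*

$$\mathbb E\tilde f(x)\le f(x)+\varepsilon,\qquad\mathbb E\exp\big(\beta(f(x)-\tilde f(x))\big)\le\exp(\beta\varepsilon).\tag{4.2}$$

*Given $\tilde f$, draw $\xi\in X$ with density proportional to $\exp(-\beta\tilde f)$. Then*
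$$\mathbb Ef(\xi)-\min_Xf\le4\varepsilon+2n/\beta.$$

*Proof.* We may assume that $\min_Xf=f(x_*)=0$. Put $Z(t)=\int_X\exp(-tf)$. Since $f((x+x_*)/2)\le f(x)/2$, a change of variables gives $Z(\beta)\ge2^{-n}Z(\beta/2)$. By Jensen's inequality,

$$\frac\beta2\,\mathbb E[f(\xi)\mid\tilde f]\le\ln\int_X\exp\Big(\frac\beta2f-\beta\tilde f\Big)-\ln\int_X\exp(-\beta\tilde f).\tag{4.3}$$

By concavity of the logarithm and (4.2), the first logarithm has expectation at most $\ln Z(\beta/2)+\beta\varepsilon$. For the second, let $\lambda$ be the probability measure with density $\exp(-\beta f)/Z(\beta)$. Jensen's inequality gives
$$\ln\int_X\exp(-\beta\tilde f)\ge\ln Z(\beta)-\beta\int_X(\tilde f-f)\,d\lambda,$$
and the right side has expectation at least $\ln Z(\beta)-\beta\varepsilon$. Taking expectations in (4.3), we obtain $\frac\beta2\mathbb Ef(\xi)\le n\ln2+2\beta\varepsilon$. ∎

### 4.2. Separable outer functions.

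LEMMA 4.3. *Let $F_j:\Re\to\Re$, $j\in\mathbf m$, be convex and differentiable, with $c\le F_j'\le C$. Let $x_*$ minimize $\sum_jF_j(\hat\psi^j)$ over $X$. For $0<\eta\le1$, one can produce a random point $\xi\in X$ with $\mathbb E\|\xi-x_*\|\le K\eta$, using an expected number of at most $K\Lambda(\eta)V(\eta)$ evaluations.*

*Proof.* Define $M$ and $k$ by (1.3) with $\eta$ in place of $\delta$. The functions $u_j=F_j\circ\hat\psi^j$ are $\mu$-strongly convex, and their subgradients at points of $X$ have norm at most $CG$.

First we reduce the number of max functions to $M$. If $M=m$, let $j_1,\dots,j_M$ list all the indices. Otherwise, draw them independently and uniformly from $\mathbf m$. Let $x_{**}$ minimize $f=M^{-1}\sum_tu_{j_t}$ over $X$.

There are $g_j\in\partial u_j(x_*)$ whose average $\bar g$ satisfies $\langle\bar g,x-x_*\rangle\ge0$ on $X$. With $\tilde g=M^{-1}\sum_tg_{j_t}$, we get
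$$0\ge f(x_{**})-f(x_*)\ge\langle\tilde g-\bar g,x_{**}-x_*\rangle+\tfrac\mu2\|x_{**}-x_*\|^2.$$
If $M=m$, then $\tilde g=\bar g$. Otherwise, $\mathbb E\|\tilde g-\bar g\|\le CG/\sqrt M\le K\eta$. In both cases,

$$\mathbb E\|x_{**}-x_*\|\le K\eta.\tag{4.4}$$

Next, fix the indices $j_t$. Let $J=\lceil\frac12\log_2(M/k)\rceil$. For $0\le l\le J$, put
$$\Delta_l=2^l\eta^2\le2,\qquad u_{t,l}=F_{j_t}\circ\psi^{j_t}_{\Delta_l}.$$
For $0\le l<J$, put
$$\alpha_l=\frac{2^{(1-\gamma/2)l}}{S},\qquad p_l=\min\Big\{1,\frac{n4^l}{M\alpha_l}\Big\},\qquad\text{where}\quad S=\sum_{l=0}^{J-1}2^{(1-\gamma/2)l}.$$
Draw independent Bernoulli variables $\zeta_{t,l}$ with means $p_l$, and form

$$\tilde f=\frac1M\sum_{t=1}^M\Big(u_{t,J}+\sum_{l=0}^{J-1}\frac{\zeta_{t,l}}{p_l}(u_{t,l}-u_{t,l+1})\Big).\tag{4.5}$$

The sums over $l$ are empty when $J=0$. Let $\beta=n/\eta^2$, and draw $\xi$ as in Lemma 4.2.

We now verify (4.2). In expectation, (4.5) telescopes, so $|\mathbb E\tilde f-f|\le C\eta^2$. For fixed $x$, the variable $\beta(\mathbb E\tilde f(x)-\tilde f(x))$ is the sum of the independent centered variables
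$$U_{t,l}=\frac\beta M\Big(1-\frac{\zeta_{t,l}}{p_l}\Big)\big(u_{t,l}(x)-u_{t,l+1}(x)\big).$$
If $p_l=1$, then $U_{t,l}=0$. Otherwise, $|u_{t,l}-u_{t,l+1}|\le3C2^l\eta^2$ gives
$$|U_{t,l}|\le\frac{3Cn2^l}{Mp_l}\le3C,\qquad\mathbb EU_{t,l}^2\le\frac{9C^2n^24^l}{M^2p_l}=\frac{9C^2n\alpha_l}M.$$
For $|v|\le3C$ we have $\exp v\le1+v+Kv^2$. It follows that
$$\mathbb E\exp\Big(\sum_{t,l}U_{t,l}\Big)\le\exp(Kn)=\exp(K\beta\eta^2).$$
Thus (4.2) holds with $\varepsilon=K\eta^2$, and Lemma 4.2 yields $\mathbb Ef(\xi)-f(x_{**})\le K\eta^2$. By strong convexity, $\mathbb E\|\xi-x_{**}\|\le K\eta$. Together with (4.4), this proves the error bound.

A correction in (4.5) requires evaluations only when $\zeta_{t,l}=1$. Also, $k=n$ whenever $J\ge1$. By Lemma 4.1, the expected number of evaluations is at most
$$KM\Big(\Delta_J^{-\gamma}+\sum_{l<J}p_l\Delta_l^{-\gamma}\Big)\le K\eta^{-2\gamma}k\big((M/k)^{1-\gamma/2}+S^2\big).$$
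Finally, $S^2\lesssim(M/k)^{1-\gamma/2}$ if $\gamma<2$, $S=J\le\log_2(2M/k)$ if $\gamma=2$, and $S\lesssim1$ if $\gamma>2$. ∎

### 4.3. General outer functions.

Consider the three cost bounds
$$W_{\rm det}(\eta)=m\eta^{-2\gamma},\qquad W_{\rm sep}(\eta)=\Lambda(\eta)V(\eta),\qquad W_{\rm ran}(\eta)=m\eta^{-\gamma}+W_{\rm sep}(\eta).$$
The factor $\eta^{2\gamma}W_{\rm sep}(\eta)$ is a nondecreasing function of $M$ that grows by a bounded factor when $M$ doubles. Hence each of the three bounds satisfies

$$W(\eta/2)\le KW(\eta),\qquad W(\eta')\le(\eta/\eta')^\gamma W(\eta)\qquad(0<\eta\le\eta'\le1).\tag{4.6}$$

PROPOSITION 4.4. *For $\bar x\in X$ and $0<\eta\le1$, there is a procedure that returns a point $\mathcal S(\bar x,\eta)\in X$ with $\mathbb E\|\mathcal S(\bar x,\eta)-\bar x_+\|\le\eta$. It can be chosen to be*

(i) *deterministic, with at most $KW_{\rm det}(\eta)$ evaluations;*

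(ii) *randomized, with at most $KW_{\rm sep}(\eta)$ expected evaluations, if $F$ is separable;*

(iii) *randomized, with at most $KW_{\rm ran}(\eta)$ expected evaluations, for general $F$.*

*All evaluations are made at $\bar x$, and the pairs $(j,y)$ do not depend on their results.*

*Proof.* (i) A minimizer $x$ of $F(\psi_\Delta)$ over $X$ satisfies
$$\tfrac12m\mu\|x-\bar x_+\|^2\le\hat f(x)-\hat f(\bar x_+)\le2mC\Delta.$$
Take $\Delta=\mu\eta^2/(4C)$.

(ii) Apply Lemma 4.3 with $\eta/K$ in place of $\eta$, and use (4.6).

(iii) We use an inexact form of the dual forward-backward iteration [5, 19]. For $w\in[c,C]^m$, let $x(w)$ minimize $\langle w,\hat\psi\rangle$ over $X$, and let $z(w)=\hat\psi(x(w))$. Adding the strong convexity inequalities at $x(w)$ and $x(w')$ gives

$$-\langle w-w',z(w)-z(w')\rangle\ge m\mu\|x(w)-x(w')\|^2.\tag{4.7}$$

We also have $\|z(w)-z(w')\|\le G\sqrt m\,\|x(w)-x(w')\|$. With $\tau=\mu/G^2$, the left side of (4.7) is therefore at least $\tau\|z(w)-z(w')\|^2$, so the map $w\mapsto w+\tau z(w)$ is nonexpansive. The same two inequalities give

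$$\|x(w)-x(w')\|\le\frac G{\mu\sqrt m}\|w-w'\|.\tag{4.8}$$

For $v\in\Re^m$, let $z$ be the unique solution of $\nabla F(z)+\tau z=v$, and put $\mathcal R(v)=\nabla F(z)\in[c,C]^m$. Since $F$ is convex with a $C$-Lipschitz gradient, cocoercivity gives
$$\langle v-v',\mathcal R(v)-\mathcal R(v')\rangle\ge(1+\tau/C)\|\mathcal R(v)-\mathcal R(v')\|^2.$$
Hence $\mathcal R$ is a contraction with constant $\vartheta=(1+\tau/C)^{-1}$.

Let $w_*=\nabla F(\hat\psi(\bar x_+))$. By the chain rule, the convex functions $\hat f$ and $\langle w_*,\hat\psi\rangle$ have the same directional derivatives at $\bar x_+$. Therefore $x(w_*)=\bar x_+$, and $w_*=\mathcal R(w_*+\tau z(w_*))$.

Start from $w_0=(c,\dots,c)$, and put $\eta_t=\vartheta^{t/2}$. At step $t$, apply Lemma 4.3 with $F_j(v)=w_t^jv$ and tolerance $\eta_t$ to obtain $\xi_t$. Then set

$$w_{t+1}=\mathcal R\big(w_t+\tau\psi_{\eta_t}(\xi_t)\big).\tag{4.9}$$

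The update (4.9) involves all $m$ max functions, but only to accuracy $\eta_t$. Thus step $t$ uses at most $KW_{\rm ran}(\eta_t)$ expected evaluations. Furthermore,
$$\mathbb E\|\psi_{\eta_t}(\xi_t)-z(w_t)\|\le\sqrt m\,\big(\eta_t+G\,\mathbb E\|\xi_t-x(w_t)\|\big)\le K\sqrt m\,\eta_t.$$

The numbers $a_t=\mathbb E\|w_t-w_*\|/\sqrt m$ consequently satisfy $a_0\le C$ and $a_{t+1}\le\vartheta a_t+K\eta_t$. Since $\vartheta<\sqrt\vartheta$, it follows that $a_t\lesssim\eta_t$. By (4.8), $\mathbb E\|\xi_t-\bar x_+\|\le K_1\eta_t$ for a constant $K_1\ge1$ depending only on $c,C,d,s$. Return $\xi_t$ for the first $t$ with $K_1\eta_t\le\eta$. By (4.6), the costs of the steps are dominated by a geometric series with sum at most $KW_{\rm ran}(\eta)$.

In all three cases, the meshes, the sampling probabilities, and the number of steps are fixed in advance. This proves the last assertion. ∎

## 5. An algorithm and its complexity.

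We now iterate the procedure $\mathcal S$. The tolerances are chosen backwards from the target $\delta$, so that the last iteration is not solved more accurately than necessary.

ALGORITHM 5.1 (solves problem (1.1), (1.2) to accuracy $\delta$).

**Parameters.** $L=C/c$, $r=(2L)^{-2}$, $t=r/(256L)$, and the least integer $I_0$ with $(1-t)^{I_0}\le t^2$.

**Data.** $\delta\in(0,r/64)$.

**Step 0.** Set $x=0$ and $\varepsilon_l=r(\delta/r)^{(2/3)^l}$ for $l\ge0$. Let $I_1$ be the least $l$ with $\varepsilon_l\ge r/64$.

**Step 1.** Repeat $I_0$ times: replace $x$ by $\mathcal S(x,t^3/(8I_0))$.

**Step 2.** For $l=I_1-1,\dots,0$, replace $x$ by $\mathcal S(x,2^{-l}\varepsilon_l/32)$.

**Step 3.** Return $x$.

PROPOSITION 5.2. *Let Assumption 1.1 hold, and let $\delta\le\delta_0$. Use one of the procedures of Proposition 4.4, and let $W$ be its cost bound. Then Algorithm 5.1 makes at most $\log_{3/2}\ln(1/\delta)+K$ calls to $\mathcal S$, and at most $KW(\delta)$ evaluations in expectation. Its output is within $\delta$ of $\hat x$ with probability at least $3/4$, and with certainty if $\mathcal S$ is deterministic.*

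*Proof.* Let $\mathcal E(x)=(f^0(x)-f^0(\hat x))/m$. This function is convex and $C^2$-Lipschitz on $X$, and $\mathcal E(x)\ge\frac\mu2\|x-\hat x\|^2$. Taylor's theorem and Assumption 1.1(a) give
$$f^0(x)\le\hat f(x)\le f^0(x)+\tfrac13mC^2\|x-\bar x\|^3.$$
Comparing the values of $\hat f$ at $\bar x_+$ and at $\bar x+\lambda(\hat x-\bar x)$, we obtain

$$\mathcal E(\bar x_+)\le(1-\lambda)\mathcal E(\bar x)+\tfrac13C^2\lambda^3\|\bar x-\hat x\|^3,\qquad0\le\lambda\le1.\tag{5.1}$$

In particular, the choice $\lambda=1$ yields

$$\|\bar x_+-\hat x\|\le L\|\bar x-\hat x\|^{3/2}.\tag{5.2}$$

Say that a call *succeeds* if its output is within $t^3$ of $\bar x_+$ in Step 1, or within $\varepsilon_l/2$ of $\bar x_+$ in Step 2. By Markov's inequality, some call fails with probability at most
$$\tfrac18+\sum_{l\ge0}2^{-l}/16=\tfrac14.$$
Deterministic calls never fail. Suppose that all calls succeed.

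By (5.1) with $\lambda=t$, each call in Step 1 replaces $\mathcal E$ by at most $(1-t)\mathcal E+4C^2t^3$. Initially $\mathcal E\le C^2$. At the end of Step 1, therefore, $\mathcal E\le5C^2t^2$, and
$$\|x-\hat x\|\le4Lt=r/64\le\varepsilon_{I_1}.$$
Since $L\varepsilon_{l+1}^{3/2}=\varepsilon_l/2$, it follows from (5.2) by induction that the call with index $l$ in Step 2 ends with $\|x-\hat x\|\le\varepsilon_l$. The final error is at most $\varepsilon_0=\delta$.

The definition of $\varepsilon_l$ gives $I_1\le\log_{3/2}\ln(1/\delta)+1$. For $l<I_1$, we have $\varepsilon_{l+1}/\varepsilon_l=(r/\varepsilon_l)^{1/3}\ge4$. The tolerance of the call with index $l$ is thus at least $2^l\delta/32$. By (4.6), the expected cost of Step 2 is at most
$$KW(\delta)\sum_{l\ge0}2^{-\gamma l}\lesssim W(\delta).$$
Step 1 makes a bounded number of calls, with a fixed tolerance that exceeds $\delta$ when $\delta_0$ is small. Its expected cost is also at most $KW(\delta)$. ∎

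THEOREM 5.3. *For the class of problems satisfying Assumption 1.1, there is a $\delta_0>0$ such that (1.5), (1.6), and (1.7) hold for all $m,n\ge1$ and $0<\delta\le\delta_0$. The threshold $\delta_0$ and all implicit constants depend only on $c,C,d,s$. The upper bounds are attained with at most $\log_{3/2}\ln(1/\delta)+K$ batches of evaluations, each made at a single point $x$.*

*Proof.* The lower bounds follow from Theorems 2.3, 2.4, and 3.3. For the upper bounds, use Proposition 5.2. In the randomized cases, stop the algorithm if it is about to exceed twelve times the bound on its expected cost. This gives a worst-case bound on the number of evaluations and leaves a success probability of at least $3/4-1/12=2/3$. By Proposition 4.4, the evaluations in each call form one batch. ∎

## 6. Conclusion.

Under Assumption 1.1, we have found the order of the deterministic evaluation complexity of generalized semi-infinite min-max problems, and the order of the randomized complexity whenever $d\ne2s$. A common mesh for all max functions, as used in [15], is optimal among deterministic methods once its size is matched to the target accuracy. For large $m$, randomized methods can do much better, while keeping the iteration count associated with order $3/2$. Their cost stops growing with $m$ when $F$ is separable. For general $F$, the construction (3.2), which depends on $m$ and $\delta$, shows that a cost of order $\delta^{-\gamma}$ per max function is unavoidable.

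Three questions remain open. For $d=2s$, our randomized bounds differ by the factor $\log_2^2(2M/k)$. We have not determined the best dependence on $c,C,d,s$. Finally, the randomized algorithm samples from a density that need not be log-concave, and we do not know whether the same evaluation bounds can be attained with arithmetic work polynomial in $n$.
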